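# Sharp Oscillation Bounds for Viscosity Approximation of Equilibrium Problems and Fixed-Point Problems of an Infinite Family of Strict Pseudocontractions in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Che, Li, and Pan proved strong convergence of a viscosity scheme to a common solution of an equilibrium problem and infinitely many fixed-point problems for strict pseudocontractions. We give a sharp quantitative form of their theorem that needs no error bound or compactness. The scheme uses a $k$-Lipschitzian, $\eta$-strongly monotone operator with weight $\mu$ and a $\beta$-contraction with weight $r$. Assume that a common solution exists and that $0<r\beta<\mu\eta$, and put
$$p=\frac{\pi}{\arcsin(\eta/k)-\arcsin(r\beta/(\mu k))}.$$
Under control conditions weaker than theirs, the iterates make $O(\varepsilon^{-p})$ jumps of relative size $\varepsilon$ that are sufficiently separated in time. The constant and the separation depend only on the scalar parameters. No separation is needed for steps $cn^{-\xi}$, $0<\xi<1$, if the other controls are constant and the weights of the $W$-mapping stay away from $1$. An example shows that the order $\varepsilon^{-p}$ is attained, and that no convergent deterministic method consulting finitely many mappings per step does better.

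## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$. The equilibrium problem for a bifunction $F:C\times C\to\mathbb R$ asks for a point of
$$\mathrm{EP}(F)=\{z\in C: F(z,y)\ge 0\ \text{ for all } y\in C\}. \tag{1.1}$$
An operator $B:H\to H$ is $k$-Lipschitzian and $\eta$-strongly monotone if, for all $x,y$,
$$\|Bx-By\|\le k\|x-y\|,\qquad \langle Bx-By,x-y\rangle\ge\eta\|x-y\|^2. \tag{1.2}$$
A $\beta$-contraction is a $\beta$-Lipschitzian mapping with $0<\beta<1$. For $0\le k_i<1$, a mapping $S_i:C\to C$ is $k_i$-strictly pseudocontractive if
$$\|S_ix-S_iy\|^2\le\|x-y\|^2+k_i\|(I-S_i)x-(I-S_i)y\|^2,\qquad x,y\in C. \tag{1.3}$$
Its fixed-point set is written $\operatorname{Fix}(S_i)$.

Moudafi's viscosity method [1] and Yamada's hybrid steepest descent method [2] select a particular fixed point of a nonexpansive mapping $T$. Following Marino and Xu [3], Tian [4] combined them in the iteration
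$$x_{n+1}=\alpha_n rf(x_n)+(I-\mu\alpha_nB)Tx_n. \tag{1.4}$$

Equilibrium constraints were brought into viscosity methods by S. Takahashi and W. Takahashi [5], and infinite families can be handled with the mappings $W_n$ of Shimoji and Takahashi [6]. In 2012, Che, Li, and Pan [7] extended $W_n$ to strict pseudocontractions and studied the scheme
$$\begin{gathered}
F(u_n,y)+\frac1{\lambda_n}\langle y-u_n,u_n-x_n\rangle\ge0\quad\text{for all }y\in C,\\
y_n=\delta_nu_n+(1-\delta_n)W_nu_n,\\
x_{n+1}=\alpha_nrf(x_n)+\beta_nx_n+\big((1-\beta_n)I-\mu\alpha_nB\big)y_n.
\end{gathered} \tag{1.5}$$
Their Theorem 3.1 states that, under suitable control conditions, $\{x_n\}$ converges strongly to the solution $z$ of
$$z\in\Omega:=\mathrm{EP}(F)\cap\bigcap_{i\ge1}\operatorname{Fix}(S_i),\qquad \langle(\mu B-rf)z,q-z\rangle\ge0\quad\text{for all }q\in\Omega. \tag{1.6}$$

Later work relaxed the hypotheses of such theorems. Aoyama and Kohsaka [8] treated abstract sequences of quasinonexpansive mappings. Sulaver [9] recently removed the variation conditions and the uniform bound on the weights from a $W$-mapping viscosity scheme. Rates in norm are given in [9] and, for Halpern's iteration, in [10], under Hölder error bounds.

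Without regularity assumptions there is no uniform rate of convergence; see Neumann [11] for computability obstructions. One can instead bound the number of $\varepsilon$-jumps of the iterates, or give a rate of metastability, which locates a long stretch without such a jump [12]. For a constant anchor $f$ and $B=I$, Kohlenbach [13] showed that $O(\varepsilon^{-2})$ trials suffice to locate such a stretch on Browder's implicit path. Rates of metastability were obtained by Körnlein [14] for hybrid steepest descent, by Kohlenbach and Pinto [15] for viscosity methods, and by Dumitru and Leuştean [16] for a generalized Halpern iteration. To our knowledge, the true order of the number of jumps has not been determined for a general contraction $f$ or a general operator $B$, even for a single nonexpansive mapping.

This paper determines that order for (1.5). Theorem 3.1 contains the convergence theorem of [7] and adds the estimate
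$$\sum_{j=1}^J\|x_{a_j}-x_{b_j}\|^2\le MD^2J^{1-2/p} \tag{1.7}$$
for sufficiently separated time intervals $[a_j,b_j]$. Here $p$ is the exponent in the abstract, $D$ measures the initial data, and $M$ does not depend on $F$, the $S_i$, or the $k_i$. For $B=I$ and $\mu=r=1$ the exponent is $\pi/\arccos\beta$; for instance, it equals $3$ when $\beta=1/2$. Theorem 3.4 removes the separation for regular control sequences. Section 4 shows that (1.7) is optimal up to the value of $M$.

## 2. Preliminaries

The bifunction $F$ is assumed to satisfy the usual conditions.

(A1) $F(x,x)=0$ on $C$.

(A2) $F(x,y)+F(y,x)\le0$ on $C\times C$.

(A3) $\limsup_{t\downarrow0}F(tw+(1-t)x,y)\le F(x,y)$ for $x,y,w\in C$.

(A4) Each function $F(x,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1** (see [17]). *For $\lambda>0$ and $x\in H$, exactly one point $u=T_\lambda x\in C$ satisfies $F(u,y)+\lambda^{-1}\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $T_\lambda$ is firmly nonexpansive, and $\operatorname{Fix}(T_\lambda)=\mathrm{EP}(F)$.*

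If $u=T_\lambda x$ and $\lambda'>0$, the definition gives $u=T_{\lambda'}\big(u+(\lambda'/\lambda)(x-u)\big)$. Hence, for $z\in\mathrm{EP}(F)$,
$$\|T_{\lambda'}u-u\|\le\frac{\lambda'}{\lambda}\|x-u\|,\qquad \|x-u\|^2\le\|x-z\|^2-\|u-z\|^2. \tag{2.1}$$

**Lemma 2.2** (see [18]). *If $S_i$ satisfies (1.3) and $\sigma_i\in[k_i,1)$, then $S_i'=\sigma_iI+(1-\sigma_i)S_i$ is nonexpansive and has the same fixed points as $S_i$.*

The next lemma is a standard fact about scalar recursions.

**Lemma 2.3.** *Let $0<\xi<1$ and $c,d,M>0$. Suppose that $0\le e_n\le M$ for all $n$ and that $e_{n+1}\le(1-cn^{-\xi})e_n+Mn^{-\xi-d}$ for $n\ge n_0$. Then $e_n\le M'n^{-d}$, where $M'$ depends only on $\xi,c,d,M,n_0$.*

*Proof.* Choose $n_1\ge n_0$ with $2d/n\le cn^{-\xi}\le1$ for $n\ge n_1$, and put $M'=\max\{Mn_1^d,2M/c\}$. The claim holds up to $n_1$. It propagates because $n^{-d}(1-d/n)\le(n+1)^{-d}$. ∎

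Given $\tau_i\in(0,1)$, define as in [6, 7]
$$U_{n,n+1}=I,\qquad U_{n,i}=\tau_iS_i'U_{n,i+1}+(1-\tau_i)I\quad(i=n,\dots,1),\qquad W_n=U_{n,1}. \tag{2.2}$$
These self-mappings of $C$ are nonexpansive and fix every common fixed point of the $S_i$. Put $\Lambda_i=\tau_1\cdots\tau_i$. The following estimates appear in [9, Section 3]; we include the short proof.

**Lemma 2.4.** *Let $u\in C$, $z\in\bigcap_i\operatorname{Fix}(S_i)$, and $h_i=\|S_i'U_{n,i+1}u-u\|$. Then $\|W_nu-u\|=\tau_1h_1$ and*
$$\sum_{i=1}^n\Lambda_i(1-\tau_i)h_i^2\le\|u-z\|^2-\|W_nu-z\|^2, \tag{2.3}$$
$$\|W_mu-W_nu\|\le\Lambda_{m+1}h_{m+1}\le2\Lambda_{m+1}\|u-z\|\qquad(m<n). \tag{2.4}$$

*Proof.* The first identity is immediate. Put $\Delta_i=\|u-z\|^2-\|U_{n,i}u-z\|^2$. Expanding the convex combination in (2.2) gives $\Delta_i\ge\tau_i\Delta_{i+1}+\tau_i(1-\tau_i)h_i^2$, and (2.3) follows by iteration. Removing the first $m$ levels of (2.2) gives $\|W_mu-W_nu\|\le\Lambda_m\|u-U_{n,m+1}u\|=\Lambda_{m+1}h_{m+1}$. Finally, $h_{m+1}\le2\|u-z\|$. ∎

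The last lemma is the main new tool. Its proof tests a family of variational inequalities against a one-sided fractional difference. The use of a convolution multiplier with positive weights, analyzed in frequency, is in the spirit of Zames and Falb [19].

**Lemma 2.5.** *Let $0<s<1$, $\kappa=\cos(\pi s/2)$, and $\gamma>0$. Let $A:H\to H$ be such that $\Phi=I-\gamma A$ is a $\kappa$-contraction. Suppose that $v_1,\dots,v_J,z\in H$ satisfy*
$$\langle Av_j,v_l-v_j\rangle\ge0\quad(1\le j<l\le J),\qquad \langle Av_j,z-v_j\rangle\ge0\quad(1\le j\le J). \tag{2.5}$$
*Then*
$$\sum_{j=1}^{J-1}\Big(\frac{1-\kappa}{4\pi}\|v_{j+1}-v_j\|^2+\gamma s\langle Av_j,v_{j+1}-v_j\rangle\Big)\le\frac{\gamma^2\|Az\|^2}{(1-\kappa)(1-s)}\,J^{1-s}. \tag{2.6}$$

*Proof.* Set $v_j=z$ for integers $j\notin[1,J]$, and put $X_j=v_j-z$ and $Y_j=\Phi v_j-\Phi z$. Then
$$\gamma Av_j=X_j-Y_j+\gamma Az.$$
Since $\gamma A$ is $(1-\kappa)$-strongly monotone, (2.5) gives $\|X_j\|\le\gamma\|Az\|/(1-\kappa)$.

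For $|\zeta|\le1$ write $(1-\zeta)^s=1-\sum_{m\ge1}w_m\zeta^m$. Here $w_m>0$, $w_1=s$, and $\sum_m w_m=1$. Comparing coefficients with those of $(1-\zeta)^{s-1}$, we find
$$t_l:=1-\sum_{m<l}w_m=\prod_{i=1}^{l-1}\Big(1-\frac si\Big)\le l^{-s}.$$
Define
$$\mathcal D=\sum_{j=1}^J\sum_{m\ge1}w_m\langle Av_j,v_{j+m}-v_j\rangle,\qquad \mathcal E=\sum_{j\in\mathbb Z}\sum_{m\ge1}w_m\langle X_j-Y_j,X_j-X_{j+m}\rangle.$$
Because $\sum_{j=1}^J\sum_mw_m(X_j-X_{j+m})=\sum_{l=1}^Jt_lX_l$, we have
$$\gamma\mathcal D+\mathcal E=-\gamma\sum_{l=1}^Jt_l\langle Az,X_l\rangle\le\frac{\gamma^2\|Az\|^2}{1-\kappa}\cdot\frac{J^{1-s}}{1-s}. \tag{2.7}$$
All terms of $\mathcal D$ are nonnegative by (2.5), so
$$\mathcal D\ge s\sum_{j<J}\langle Av_j,v_{j+1}-v_j\rangle. \tag{2.8}$$

It remains to bound $\mathcal E$ from below. In the complexification of $H$, let $\widehat X(\omega)=\sum_jX_je^{-\mathrm ij\omega}$, and define $\widehat Y$ likewise. Integrals are taken over $(-\pi,\pi)$ with measure $d\omega/2\pi$. Put
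$$Q(\omega)=(1-e^{\mathrm i\omega})^s,\qquad \rho(\omega)=\operatorname{Re}Q(\omega)=\sum_mw_m(1-\cos m\omega).$$
Parseval's identity gives $\int\rho\|\widehat X\|^2=\frac12\sum_{j,m}w_m\|X_j-X_{j+m}\|^2$, and the same formula holds for $Y$. As $\Phi$ is a $\kappa$-contraction, it follows that
$$\int\rho\|\widehat Y\|^2\le\kappa^2\int\rho\|\widehat X\|^2.$$
By Parseval's identity and Young's inequality,
$$\begin{aligned}
\mathcal E&\ge\int\Big(\rho\|\widehat X\|^2-|Q|\,\|\widehat X\|\,\|\widehat Y\|\Big)\\
&\ge\int\Big(\rho\|\widehat X\|^2-\frac{\rho}{2\kappa^2}\|\widehat Y\|^2-\frac{\kappa^2|Q|^2}{2\rho}\|\widehat X\|^2\Big)
\ge\frac12\int\Big(\rho-\frac{\kappa^2|Q|^2}{\rho}\Big)\|\widehat X\|^2.
\end{aligned}$$

For $\omega\ne0$, the absolute value of $\arg Q(\omega)$ is $a=\frac{\pi s}2(1-|\omega|/\pi)$. Concavity of the cosine on $[0,\pi/2]$ gives $\cos a-\kappa\ge(1-\kappa)|\omega|/\pi$. Moreover, $|Q|\ge\frac12|1-e^{\mathrm i\omega}|$ and $|\omega|\ge|1-e^{\mathrm i\omega}|$. Therefore
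$$\rho-\frac{\kappa^2|Q|^2}\rho=|Q|\,\frac{\cos^2a-\kappa^2}{\cos a}\ge|Q|(\cos a-\kappa)\ge\frac{1-\kappa}{2\pi}|1-e^{\mathrm i\omega}|^2.$$
Thus $\mathcal E\ge\frac{1-\kappa}{4\pi}\sum_j\|X_{j+1}-X_j\|^2$. Together with (2.7) and (2.8), this proves (2.6). ∎

## 3. Main Results

Let $B$ satisfy (1.2) with $0<\eta\le k$, let $f:H\to H$ be a $\beta$-contraction, and let $\mu,r>0$ satisfy $r\beta<\mu\eta$. Put
$$A=\mu B-rf,\qquad \nu=\tfrac12(\mu\eta-r\beta),\qquad L=\mu k+r\beta.$$
The operator $A$ is $2\nu$-strongly monotone and $L$-Lipschitzian. Define
$$\theta_1=\arcsin\frac\eta k,\quad \theta_2=\arcsin\frac{r\beta}{\mu k},\quad \theta=\theta_1-\theta_2\in\Big(0,\frac\pi2\Big),\quad p=\frac\pi\theta,\quad s=\frac2p. \tag{3.1}$$

Lemma 2.5 applies to $A$ with this value of $s$. To see this, let $t=\sin\theta/\cos\theta_2=\sin\theta_1-\cos\theta_1\tan\theta_2$ and $\gamma=t/(\mu k)$. By (1.2), the Lipschitz constant of $I-\gamma A$ is at most
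$$\sqrt{1-2t\sin\theta_1+t^2}+t\sin\theta_2=\frac{\cos\theta_1}{\cos\theta_2}+t\sin\theta_2=\cos\theta=\cos\frac{\pi s}2. \tag{3.2}$$
Composing $I-\gamma A$ with a metric projection also shows that the variational inequality for $A$ has a unique solution on every nonempty closed convex set.

By the *parameters* we mean $k,\eta,\mu,r,\beta$ and the sequences $\{\alpha_n\},\{\beta_n\},\{\delta_n\},\{\lambda_n\},\{\tau_i\}$. A quantity that depends only on the parameters is thus independent of $H,C,F,S_i,k_i,\sigma_i,B,f$, and $x_1$.

**Theorem 3.1.** *Let $F$ satisfy (A1)–(A4), let $S_i:C\to C$ be $k_i$-strictly pseudocontractive for $i\ge1$, and assume $\Omega\ne\emptyset$. Let $B,f,\mu,r$ be as above, and let $W_n$ be given by (2.2) with $\tau_i\in(0,1)$. Generate $\{x_n\}$ from $x_1\in H$ by (1.5), where*

(i) *$\alpha_n\in(0,1]$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$;*

(ii) *$\beta_n,\delta_n\in[0,1]$, $\limsup\beta_n<1$, and $\limsup\delta_n<1$;*

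(iii) *$\lambda_*:=\inf_n\lambda_n>0$.*

*Then $\{x_n\}$ converges strongly to the solution $z$ of (1.6).*

*Moreover, put $D=\|x_1-z\|+\|Az\|$. There are a constant $M$ and an increasing function $\varphi:\mathbb N\to\mathbb N$ with $\varphi(t)>t$, both depending only on the parameters, such that*
$$\sum_{j=1}^J\|x_{a_j}-x_{b_j}\|^2\le MD^2J^{1-2/p} \tag{3.3}$$
*whenever $a_j\le b_j$ for $1\le j\le J$ and $a_{j+1}\ge\varphi(b_j)$ for $1\le j<J$. In particular, at most $M^{p/2}\varepsilon^{-p}$ of these pairs satisfy $\|x_{a_j}-x_{b_j}\|>\varepsilon D$.*

*Proof.* The set $\Omega$ is closed and convex by Lemmas 2.1 and 2.2, so $z$ exists. If $D=0$, then $x_n=z$ for all $n$. Otherwise replace $C$ by $C/D$, $F$ by $D^{-2}F(D\cdot,D\cdot)$, and each mapping $G$ by $D^{-1}G(D\cdot)$. The sequence $\{x_n/D\}$ satisfies (1.5) for these data with the same parameters, so we may assume $D=1$.

Below, $M$ denotes constants that depend only on the parameters and may change from line to line. The argument has five steps.

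*Step 1. The iterates are bounded.*

Define the nonexpansive mappings
$$G_n=\big(\delta_nI+(1-\delta_n)W_n\big)T_{\lambda_n},\qquad V_n=\beta_nI+(1-\beta_n)G_n.$$
Both fix $z$. We have $y_n=G_nx_n$ and $x_{n+1}=\Psi_nx_n$, where
$$\Psi_n=V_n-\alpha_n(\mu BG_n-rf). \tag{3.4}$$
Choose $c_0>0$ and $n_0$ so that, for $n\ge n_0$,
$$(1-\beta_n)(1-\delta_n)\ge c_0,\qquad \frac{\alpha_n}{1-\beta_n}\le\frac{2\nu}{\mu^2k^2},\qquad \nu\alpha_n\le1.$$

For $0<t\le2\nu/(\mu k)^2$, the Lipschitz constant of $I-t\mu B$ is at most
$$(1-2t\mu\eta+t^2\mu^2k^2)^{1/2}\le1-t(\mu\eta-\nu).$$
Taking $t=\alpha_n/(1-\beta_n)$, we see that for $n\ge n_0$ the Lipschitz constant of $\Psi_n$ is at most
$$\alpha_nr\beta+\beta_n+(1-\beta_n)-\alpha_n(\mu\eta-\nu)=1-\nu\alpha_n. \tag{3.5}$$
For $n<n_0$ it is at most $1+L$. Since $\|\Psi_nz-z\|=\alpha_n\|Az\|\le\alpha_n$, induction gives $\|x_n-z\|\le R$ for all $n$, where $R\ge1$ depends only on the parameters.

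*Step 2. One-step estimates.*

Put $d_n=\|x_n-z\|^2-\|W_nu_n-z\|^2\in[0,R^2]$ and $h_{n,i}=\|S_i'U_{n,i+1}u_n-u_n\|$. By (2.1) and (2.3),
$$\|x_n-u_n\|^2+\sum_{i=1}^n\Lambda_i(1-\tau_i)h_{n,i}^2\le d_n. \tag{3.6}$$
In particular, $\|V_nx_n-x_n\|\le\|y_n-x_n\|\le M\sqrt{d_n}$. The vector $\mu By_n-rf(x_n)$ has norm at most $M$ and differs from $Ax_n$ by at most $M\sqrt{d_n}$. Expanding the square by means of (3.4), we obtain, whenever $\|q-z\|\le R$,
$$\|x_{n+1}-q\|^2\le\|V_nx_n-q\|^2-2\alpha_n\langle Ax_n,x_n-q\rangle+M\alpha_n\big(\sqrt{d_n}+\alpha_n\big). \tag{3.7}$$
For $n\ge n_0$, convexity of the squared norm gives $\|V_nx_n-z\|^2\le\|x_n-z\|^2-c_0d_n$. Hence
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-c_0d_n+M\alpha_n\qquad(n\ge n_0). \tag{3.8}$$

Next, if $d_l$ is small, then $x_l$ is almost fixed by the earlier mappings $V_n$. Indeed, for $n<l$, (2.1), (2.4), and (3.6) yield
$$\begin{aligned}
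\|V_nx_l-x_l\|&\le2\|x_l-u_l\|+\|T_{\lambda_n}u_l-u_l\|+\|W_nu_l-u_l\|\\
&\le(2+\lambda_n/\lambda_*)\|x_l-u_l\|+\tau_1h_{l,1}+\Lambda_{n+1}h_{l,n+1}\le\ell_n\sqrt{d_l},
\end{aligned} \tag{3.9}$$
where $\ell_n=2+\lambda_n/\lambda_*+(1-\tau_1)^{-1/2}+(1-\tau_{n+1})^{-1/2}$.

*Step 3. Comparison with variational inequalities on shrinking sets.*

For $t\in\mathbb N$, let $K_t$ consist of the points $q$ with $\|q-z\|\le R$ and
$$\|V_nx_n-q\|^2\le\|x_n-q\|^2+\frac{\alpha_n}n\qquad(1\le n\le t). \tag{3.10}$$
Each constraint in (3.10) is affine in $q$. Thus the sets $K_t$ are closed, convex, and decreasing, and they contain $z$. Let $v_t\in K_t$ be the point satisfying
$$\langle Av_t,q-v_t\rangle\ge0\qquad(q\in K_t). \tag{3.11}$$
Put $\zeta_t=\min_{n\le t}\big(\alpha_n/(4Rn\ell_n)\big)^2$, so that $\zeta_t\le t^{-2}$. Since
$$\|V_nx_n-x_l\|^2-\|x_n-x_l\|^2\le4R\|V_nx_l-x_l\|,$$
estimate (3.9) shows that
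$$l>t\ \text{ and }\ d_l\le\zeta_t\quad\Longrightarrow\quad x_l\in K_t. \tag{3.12}$$

We claim that $\varphi$ can be chosen so that, whenever $\varphi(t)\le a\le t'$,
$$\|x_a-v_{t'}\|^2\le M\Big(\Gamma(t,t')+\frac1t\Big),\qquad \Gamma(t,t'):=\|v_{t'}-v_t\|^2+\langle Av_t,v_{t'}-v_t\rangle. \tag{3.13}$$
Both terms of $\Gamma=\Gamma(t,t')$ are nonnegative. Write $v=v_t$ and $q=v_{t'}$, and put
$$E_n=\|x_n-q\|^2+\frac1t\|x_n-z\|^2.$$
Consider $n$ with $\max\{t,n_0\}<n\le t'$ and $\alpha_n\le1/t$. By (3.7), (3.8), and (3.10),
$$E_{n+1}\le E_n-2\alpha_n\langle Ax_n,x_n-q\rangle+M\alpha_n\Big(\sqrt{d_n}+\frac1t\Big)-\frac{c_0d_n}t. \tag{3.14}$$
We distinguish small and large values of $d_n$, as in arguments going back to Maingé [20].

If $d_n\le\zeta_t$, then $\langle Av,x_n-v\rangle\ge0$ by (3.11) and (3.12). Consequently,
$$\begin{aligned}
\langle Ax_n,x_n-q\rangle&=\langle Ax_n-Aq,x_n-q\rangle+\langle Aq-Av,x_n-q\rangle+\langle Av,x_n-v\rangle-\langle Av,q-v\rangle\\
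&\ge2\nu\|x_n-q\|^2-L\|q-v\|\,\|x_n-q\|-\langle Av,q-v\rangle\\
&\ge\nu\|x_n-q\|^2-M\Gamma.
\end{aligned}$$
As $\sqrt{d_n}\le1/t$ and $E_n\le\|x_n-q\|^2+R^2/t$, inequality (3.14) gives
$$E_{n+1}\le(1-\nu\alpha_n)E_n+M\alpha_n\Big(\Gamma+\frac1t\Big). \tag{3.15}$$

If $d_n>\zeta_t$, then (3.14) and boundedness give
$$E_{n+1}\le(1-\nu\alpha_n)E_n+M_1\alpha_n-\frac{c_0\zeta_t}t,$$
where $M_1>0$ depends only on the parameters. So (3.15) holds in this case too, provided that $\alpha_n\le c_0\zeta_t/(M_1t)$.

By (i), we can choose $N(t)>\max\{t,n_0\}$, and then an increasing function $\varphi$ with $\varphi(t)>N(t)$, such that
$$\sup_{n\ge N(t)}\alpha_n\le\min\Big\{\frac1t,\frac{c_0\zeta_t}{M_1t}\Big\},\qquad \prod_{n=N(t)}^{\varphi(t)-1}(1-\nu\alpha_n)\le\frac1t. \tag{3.16}$$
These choices involve only the parameters. Iterating (3.15) from $N(t)$ to $a-1$, and using $E_{N(t)}\le5R^2$, proves (3.13).

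*Step 4. Proof of (3.3).*

Since the sets $K_t$ decrease and contain $z$, the points $v_{b_1},\dots,v_{b_J},z$ satisfy (2.5). Lemma 2.5 and (3.2) give
$$\sum_{j=2}^J\Gamma(b_{j-1},b_j)\le MJ^{1-s}.$$
For $j\ge2$, apply (3.13) with $t=b_{j-1}\ge j-1$ and $t'=b_j$, first with $a=a_j$ and then with $a=b_j$. This yields
$$\sum_{j=1}^J\|x_{a_j}-x_{b_j}\|^2\le4R^2+M\sum_{j=2}^J\Big(\Gamma(b_{j-1},b_j)+\frac1{j-1}\Big)\le MJ^{1-s},$$
because $s<1$. This is (3.3). The bound on the number of jumps follows by applying (3.3) to the subfamily of pairs with $\|x_{a_j}-x_{b_j}\|>\varepsilon$.

*Step 5. The iterates converge to $z$.*

A sequence that is not Cauchy has, for some $\varepsilon>0$, arbitrarily many $\varphi$-separated jumps larger than $\varepsilon$. Step 4 excludes this, so $x_n\to x$ for some $x\in H$.

By (3.8), $d_n\to0$. Then (3.6) gives $u_n\to x\in C$ and $h_{n,i}\to0$ for each $i$. For $n>i$ we have
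$$\|T_1u_n-u_n\|\le\lambda_*^{-1}\|x_n-u_n\|,\qquad \|S_i'u_n-u_n\|\le h_{n,i}+h_{n,i+1}.$$
Hence $x\in\Omega$ by continuity.

Finally, (3.7) with $q=z$ gives
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-2\alpha_n\big(\langle Ax,x-z\rangle+o(1)\big).$$
Since $\sum\alpha_n=\infty$, we must have $\langle Ax,x-z\rangle\le0$. Also $\langle Az,x-z\rangle\ge0$ by (1.6). Strong monotonicity now forces $x=z$. ∎

**Remark 3.2.** The hypotheses of [7, Theorem 3.1] include $r\beta<\mu\eta-\mu^2k^2/2$, which implies our condition $r\beta<\mu\eta$. We do not need the positive lower bounds on $\beta_n$ and $\delta_n$, the variation conditions on $\delta_n$ and $\lambda_n$, or the condition $\sup\tau_i<1$ imposed there. Relaxations of this kind are known for related schemes [8, 9]. The new assertion is (3.3).

**Remark 3.3.** Theorem 3.1 gives a rate of metastability. Let $g:\mathbb N\to\mathbb N$ satisfy $g(n)\ge n$, let $J=\lfloor M^{p/2}\varepsilon^{-p}\rfloor$, and put $m_0=1$ and $m_{j+1}=\varphi(g(m_j))$. Then for some $j\le J$,
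$$\|x_a-x_b\|\le\varepsilon D\qquad\text{for all }a,b\in[m_j,g(m_j)].$$
If $\alpha_n=cn^{-\xi}$ with $0<\xi\le1$, $\sup\lambda_n<\infty$, and $\sup\tau_i<1$, then (3.16) allows a function $\varphi$ of polynomial growth.

Some separation is necessary under (i)–(iii). Take $H=C=\mathbb R$, $F=0$, $B=I$, $f\equiv1$, $\mu=r=1$, $x_1=0$, $\sigma_i=0$, and $\beta_n=\delta_n=\tau_i=\frac12$. Let $S_1=(1-t)I$ with $0<t\le\frac12$, and $S_i=I$ for $i\ge2$. Then $D=1$. While $\alpha_n$ equals a constant $\alpha\le\frac12$, the iterates stay in $[0,1]$ and approach $\alpha/(\alpha+t/8-\alpha t/4)$. This value is at least $8/9$ for $\alpha=t$ and at most $4/7$ for $\alpha=t/8$.

Now, for $m=1,2,\dots$ in turn, let $\alpha_n$ alternate $m$ times between $2^{-m}$ and $2^{-m-3}$ on sufficiently long stretches. For this one sequence $\{\alpha_n\}$, the problem with $t=2^{-m}$ has $m$ successive jumps larger than $1/4$.

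For regular controls, however, no separation is needed.

**Theorem 3.4.** *In Theorem 3.1, suppose in addition that $\alpha_n=cn^{-\xi}$ with $0<c\le1$ and $0<\xi<1$, that $\{\beta_n\},\{\delta_n\},\{\lambda_n\}$ are constant, and that $\tau_i\le b<1$. Then (3.3) holds for all indices $a_1\le b_1\le a_2\le\dots\le b_J$, with $M$ depending only on the parameters. Consequently, for every $p'>p$,*
$$\sup_{n_1<n_2<\cdots}\ \sum_j\|x_{n_{j+1}}-x_{n_j}\|^{p'}\le M_{p'}D^{p'}, \tag{3.17}$$
*where $M_{p'}$ depends only on $p'$ and the parameters.*

*Proof.* Again let $D=1$. We compare $\{x_n\}$ with an implicit path, following the classical approach of Lions [21].

By (2.4), $W_n$ converges pointwise to a nonexpansive mapping $W$, and $\|W_nu-Wu\|\le2b^n\|u-z\|$. Define $G$ and $V$ like $G_n$ and $V_n$, with $W$ in place of $W_n$. The operator $I-V+\alpha_nA$ is Lipschitzian and strongly monotone, so it has a unique zero $\bar x_n$.

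Since $I-V$ is monotone and vanishes at $z$, we have $\langle A\bar x_n,z-\bar x_n\rangle\ge0$, and hence $\|\bar x_n-z\|\le1/(2\nu)$. For $n<l$, monotonicity of $I-V$ gives $\langle\alpha_nA\bar x_n-\alpha_lA\bar x_l,\bar x_n-\bar x_l\rangle\le0$. Therefore
$$(\alpha_n-\alpha_l)\langle A\bar x_n,\bar x_l-\bar x_n\rangle\ge2\nu\alpha_l\|\bar x_l-\bar x_n\|^2. \tag{3.18}$$
It follows that $\|\bar x_{n+1}-\bar x_n\|\le M/n$. It also follows that the points $\bar x_{a_1},\bar x_{b_1},\dots,\bar x_{a_J},\bar x_{b_J},z$ satisfy (2.5). By Lemma 2.5,
$$\sum_{j=1}^J\|\bar x_{a_j}-\bar x_{b_j}\|^2\le MJ^{1-s}. \tag{3.19}$$

We next estimate $e_n=x_n-\bar x_n$. We have $\|G\bar x_n-\bar x_n\|=\alpha_n\|A\bar x_n\|/(1-\beta_1)\le M\alpha_n$, and (3.4) gives
$$\Psi_n\bar x_n-\bar x_n=(V_n-V)\bar x_n+\alpha_n\mu(B\bar x_n-BG_n\bar x_n).$$
This vector has norm at most $M(b^n+\alpha_n^2)$. By (3.5), for $n\ge n_0$,
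$$\begin{aligned}
\|e_{n+1}\|&\le(1-\nu\alpha_n)\|e_n\|+M(n^{-2\xi}+n^{-1}),\\
\|x_{n+2}-x_{n+1}\|&\le(1-\nu\alpha_n)\|x_{n+1}-x_n\|+Mn^{-1-\xi}.
\end{aligned}$$
The second line uses $\|\Psi_{n+1}x_{n+1}-\Psi_nx_{n+1}\|\le M(\alpha_n-\alpha_{n+1}+b^n)$. With $d=\min\{\xi,1-\xi\}$, Lemma 2.3 now yields
$$\|e_n\|\le Mn^{-d},\qquad \|e_{n+1}-e_n\|\le M/n.$$

We deduce that, for $m<l$,
$$\|e_m-e_l\|^2\le M\sum_{n=m}^{l-1}n^{-1-d}.$$
For $l\le2m$, this follows by multiplying the bounds $\|e_m-e_l\|\le Mm^{-d}$ and $\|e_m-e_l\|\le M\sum_{n=m}^{l-1}1/n$. For $l>2m$, the sum on the right is at least $m^{-d}/4$, and the first of these bounds suffices. Hence $\sum_j\|e_{a_j}-e_{b_j}\|^2\le M$, which together with (3.19) proves (3.3).

Finally, apply (3.3) to the $J$ largest increments along any finite increasing sequence of indices. The $J$th largest is then at most $MJ^{-1/p}$, and summation gives (3.17). ∎

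## 4. Extremal Example

The following example shows that the exponent $p$ is optimal in both theorems, for every admissible choice of the parameters.

**Example 4.1.** Fix parameters as in Theorem 3.1, an integer $J\ge1$, and any function $\varphi:\mathbb N\to\mathbb N$. There is a problem with $C=H$, $F=0$, $x_1=0$, linear $B$ and $f$, and each $S_i$ a metric projection or the identity, with the following property. For suitable indices with $a_j<b_j$ and $a_{j+1}\ge\varphi(b_j)$,
$$\|x_{a_j}-x_{b_j}\|\ge\frac{D\,J^{-1/p}}{2(1+\mu k)}>0\qquad(1\le j\le J). \tag{4.1}$$
Thus the order $J^{1-2/p}$ in (3.3) and the order $\varepsilon^{-p}$ of the number of jumps are attained, and (3.17) fails for $p'<p$.

The same holds if (1.5) is replaced by any deterministic method that converges strongly to the solution of (1.6) on all problems of this type and consults only finitely many of the $S_i$ to compute each iterate.

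*Proof.* The construction has three steps.

*Step 1. The operators.*

Let $H=L^2((0,\infty);\mathbb C)$, regarded as a real Hilbert space with $\langle x,y\rangle=\operatorname{Re}\int x\bar y$. Define multiplication operators by
$$B=ke^{\mathrm i(\pi/2-\theta_1)}I,\qquad A=\mu k\cos\theta_2\,e^{\mathrm i(\pi/2-\theta)}I,\qquad f=\frac{\mu B-A}r. \tag{4.2}$$
Then $B$ is $k$-Lipschitzian and strongly monotone with constant $k\sin\theta_1=\eta$. Since $|1-\cos\theta_2\,e^{\mathrm i\theta_2}|=\sin\theta_2$, the Lipschitz constant of $f$ is $\mu k\sin\theta_2/r=\beta$.

*Step 2. A curve of solutions.*

We use a helix of the type studied by von Neumann and Schoenberg [22]. For $t\ge0$, put
$$z_t(\omega)=c_1(e^{\mathrm it\omega}-1)\,\omega^{-(1+s)/2}.$$
By a change of variable, $c_1>0$ can be chosen so that
$$\|z_t-z_{t'}\|=|t-t'|^{s/2}=|t-t'|^{1/p}. \tag{4.3}$$
The classical Gamma integral for $0<s<1$ gives
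$$\psi(t):=\int_0^\infty(e^{\mathrm it\omega}-1)\,\omega^{-1-s}\,d\omega=-c_2\,t^se^{-\mathrm i\pi s/2}=-c_2\,t^se^{-\mathrm i\theta}\qquad(t\ge0),$$
with $c_2>0$. For $l\ge j\ge0$, expanding the product yields
$$\int_0^\infty(z_l-z_j)\overline{z_j}\,d\omega=c_1^2\big(\psi(l-j)-\psi(l)+\psi(j)\big).$$
This is a real multiple of $e^{-\mathrm i\theta}$, so its product with $e^{-\mathrm i(\pi/2-\theta)}$ is purely imaginary. Hence
$$\langle Az_j,z_l-z_j\rangle=0\qquad(l\ge j\ge0). \tag{4.4}$$

For $1\le j\le J$, put $C_j=\operatorname{conv}\{z_j,z_{j+1},\dots,z_J\}$, and let $C_0=H$. These closed convex sets decrease. By (4.4) and $z_0=0$, the point $z_j$ solves the variational inequality for $A$ on $C_j$.

*Step 3. The mappings $S_i$.*

Start with $S_i=I$ for all $i$, and put $a_1=1$, so that $x_{a_1}=z_0$. Suppose that $1\le j\le J$, that the current family has $\Omega=C_{j-1}$, and that $\|x_{a_j}-z_{j-1}\|\le\frac14$.

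Choose an index $i$ such that $S_i=I$ and $S_i$ has not been used to compute $x_1,\dots,x_{a_j}$. Replace this mapping by the metric projection onto $C_j$. The iterates up to time $a_j$ are unchanged, and now $\Omega=C_j$. The new sequence therefore converges to $z_j$, by Theorem 3.1 or by the assumed convergence of the method. Choose $b_j>a_j$ and $a_{j+1}\ge\max\{b_j,\varphi(b_j)\}$ so that $x_{b_j}$ and $x_{a_{j+1}}$ both lie within $\frac14$ of $z_j$.

After $J$ such replacements, (4.3) gives $\|x_{a_j}-x_{b_j}\|\ge\frac12$ for every $j\le J$. The solution of the final problem is $z_J$, so
$$0<D=\|z_J\|+\|Az_J\|\le(1+\mu k)J^{1/p}.$$
This proves (4.1). ∎
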